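# Deciding Single-Pass Implementability for Regular Operations on Forest Data-Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory safety is decidable for streaming-coherent programs, which make a single pass over a forest. We ask which operations can be implemented by such a program at all, with no bound on its number of variables. We consider in-place operations definable in monadic second-order logic, on forests with finitely many tags and a deterministic top-down precondition. We show that one obstruction, the *stuck view*, characterizes the operations that have no single-pass implementation. The question is therefore decidable, and an implementation can be synthesized whenever one exists. For yes/no queries given by deterministic tree automata, the problem is EXPTIME-complete. For regular queries without a precondition, we also determine what further passes add: a read-only implementation exists exactly when the minimal automaton is a strongly solvable algebra. This class is strictly larger, and is decidable in polynomial time from the automaton.

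## 1 Introduction

Mathur, Murali, Krogmeier, Madhusudan and Viswanathan [12] proved that memory safety is decidable for *streaming-coherent* programs on forest data-structures. Such a program has finitely many pointer variables and never returns to a cell that it has let go of. They also showed how to decide whether a given program belongs to this class.

A negative answer leaves the programmer with a question: is the code at fault, or the task? Root removal in a search tree occurs among the benchmarks of [12] in both a coherent and a non-coherent version, so there the code can be repaired. For bottom-up splaying, as we shall see, it cannot.

*We study whether a given operation on forests has any streaming-coherent implementation, and show that this is decidable for regular in-place operations.*

Here *regular* means definable in monadic second-order logic (MSO). Cells carry tags from a finite set, and inputs may be restricted by a deterministic top-down tree automaton. This covers searching, insertion, deletion, rotation and list reversal. It excludes comparisons between the keys of two arbitrary cells, and results containing unboundedly many new cells.

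### 1.1 Stuck Views and the Notion of Backlog

At any moment, a program has seen a top part of its input, which we call a *view*. Some unread subtrees still matter, and some cells already read still await their final contents. The *backlog* of an unread subtree counts the ancestors at which such unfinished work is left behind on the way to it. A view is *k-stuck* if some unread subtree matters and every such subtree has backlog at least k. We prove that a regular operation has a single-pass implementation exactly when, for some k, it has no k-stuck view.

### 1.2 Application to Queries

For queries, we obtain the exact complexity of this test. We also compare a single pass with arbitrarily many read-only passes, whose power turns out to be described by a classical notion of universal algebra.

**Technical challenges.** The number of variables is unbounded, and a program chooses its traversal adaptively. It may interleave several subtrees and use what it finds in one to abandon another. The question is thus a boundedness problem for a family of games. We eliminate the games by showing that one greedy traversal uses boundedly many pointers whenever any traversal does.

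The contributions are:

- A characterization of single-pass regular operations, with synthesis of streaming-coherent code (Section 4).
- A decision procedure, and EXPTIME-completeness for queries given by deterministic automata (Section 5).
- A polynomial-time characterization of the regular queries, without precondition, that have read-only implementations (Section 6).

## 2 Preliminaries

### 2.1 Forests

A cell has pointer fields p₁, …, p_d, where d ≥ 2, and a data field holding one of finitely many *tags* (at least two). The tag of an input cell determines which of its fields are nil. It can also record how the cell's key compares with a fixed parameter. We identify a cell of a tree with its access path.

We represent a forest as a tree with a header cell at the root. The header holds the arguments, the results, and any fixed number of spare cells for insertions.

A *precondition* is a deterministic top-down tree automaton, and an *input* is a finite tree that it accepts. The state reached at a cell is the cell's *sort*. Replacing a subtree by any tree accepted from the same sort gives another input. Sorts can express type declarations, as well as the search-tree order relative to a fixed key.

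### 2.2 Operations

A *record* is either the symbol *freed* or a tag together with d pointers, each nil or a cell of the input. An *operation* τ assigns a final record τ_t(u) to every cell u of every input t. It is *regular* if MSO formulas over t define the relations "u is freed", "u ends with tag c" and "field pᵢ of u ends pointing to w". We use the effective equivalence of MSO and tree automata [14].

The *query* for a tree language L changes only the tag of the root. It sets this tag to one of two special values according to whether t ∈ L.

### 2.3 Programs

We use the deterministic while-programs of [12]. They have assignments, field reads and writes, equality tests, allocation, deallocation and uninterpreted data functions. The tags are available as distinct constants, so any finite control can be programmed. Initially one location variable points to the root and the others are nil.

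A program *implements* τ if, on every input t and under every interpretation of the data, it halts without a memory error and leaves each input cell u with record τ_t(u). For lower bounds, we fix one interpretation with a finite data domain.

A run *holds* a cell while some variable points to it.

**Definition 1.** A program is *single-pass* if no run on an input regains an input cell that it has ceased to hold.

Streaming-coherence [12] is a condition on the terms computed along all syntactic executions. Reading field h of a cell with term s yields the term last stored there, or h(s) if nothing was stored. The condition has two clauses, both taken modulo the equalities assumed so far:

- *Memoizing.* A term that is computed again must still be in some variable.
- *Early assumes.* When two data terms are assumed equal, their previously computed superterms must still be in variables.

On a tree, the term of an input cell is its access path. By the first clause, every streaming-coherent implementation is therefore single-pass.

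## 3 Defining Stuck Views

### 3.1 Why a Traversal Gets Stuck

**Example 1 (Membership).** Consider the query "some cell has the sought key" on binary trees. Suppose that k complete levels have been read without success. With no precondition, each unread subtree can change the answer. Under the search-tree precondition, only one can.

**Example 2 (Routing by leaves).** Each leaf of a full binary tree carries a routing bit and an answer bit. Start at the root. At an inner node, go left if the rightmost leaf of its left subtree has routing bit 1, and go right otherwise. Return the answer bit of the leaf reached.

The obvious program sends a scout ahead at each step and visits no cell more than twice. However, suppose that exactly k complete levels of inner nodes have been read. Distinct nodes in these levels take their routing bits from distinct unread subtrees. The search can thus be steered into any unread subtree, so all of them matter.

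**Example 3 (Splaying).** Suppose that a search has descended a path of k cells without right children, and that the sought cell is to be splayed bottom-up [13]. Zig-zig steps pair the path cells from the bottom. The lower cell of a pair ends with its old parent as its right child, while the upper cell keeps a nil right field. The pairing depends on the parity of the remaining distance. Hence at least k − 1 of the cells read have undetermined final records.

### 3.2 Live Positions and Backlog

A *view* Y is an input in which some subtrees, possibly the whole tree, have been replaced by *holes*. Its *positions* are its holes and its remaining cells, which we call *opened*. A *completion* fills each hole with a tree of its sort. *Opening* a hole reveals its tag and makes its children holes.

**Definition 2.** An opened position u is *settled* if τ_t(u) is the same for all completions t, and its pointers are nil or positions of Y. A hole v is *idle* if, in every completion:

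- (a) all cells at or below v keep their initial records;
- (b) no other cell ends pointing strictly below v;
- (c) replacing the subtree at v by another of its sort changes no final record outside that subtree.

A hole that is not idle is *active*. The *live* positions are the active holes and the unsettled opened positions.

**Definition 3.** A proper ancestor u of a position w *counts for* w if u is live, or if there is a live position in a child subtree of u not containing w. The *backlog* of w is the number of ancestors that count for it. A view is *k-stuck* if it has an active hole and all its active holes have backlog at least k.

**Lemma 1.**

1. A view without active holes has no live positions.
2. Filling an idle hole with a tree does not change the set of live positions.
3. After an active hole v is opened, every live position either was live before or is a child of v.

*Proof.* For (1), pass between two completions one hole at a time. By (c), the records of opened positions do not change. By (b), they point only to positions.

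A position that is not live stays so when we add positions and restrict the completions. This gives (3).

For (2), let z be the filled hole. The new positions are settled by (a), and no old position becomes live. Conversely, take one or two completions witnessing that a position is live. The offending record does not belong to a cell at or below z, because those cells keep their initial records. By (c), we may replace the subtree at z by the chosen filling without changing that record. By (b), the record points to none of the new positions. So the witness survives. ∎

Example 1 without its precondition, Example 2 and Example 3 all have k-stuck views for every k.

## 4 Characterizing Single-Pass Operations

**Theorem 2.** For a regular operation τ with a deterministic top-down precondition, the following are equivalent.

1. Some streaming-coherent program implements τ.
2. Some single-pass program implements τ.
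3. For some k, τ has no k-stuck view.

Given k as in (3), a program as in (1) can be constructed.

We have seen that (1) implies (2). We prove the other two implications in turn.

### 4.1 Stuck Views Require Many Pointers

**Lemma 3.** If an operation has a k-stuck view, then every single-pass implementation has more than k location variables.

*Proof.* By Lemma 1(2), we may assume that all holes of the view Y are active. The runs on all completions of Y coincide until a hole is first held. This must happen, since otherwise every hole would be idle. Consider that moment, and let v be the hole.

Initially, the only pointer to a non-root cell is in its parent, and further pointers to it can be made only while it is held. Thus a cell is first obtained by reading a field of its parent.

For a live position w, let h(w) be the lowest cell on the path from the root to w, inclusive, that has been held so far. We claim that h(w) is held now. If not, it is never held again, on any completion. By the previous paragraph, neither is any cell on the path from h(w) to w. There are two cases.

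- If w is opened, its current record is final. This record is the same for all completions and cannot point strictly below a hole. So w is settled.
- If w is a hole, then no cell at or below it is ever held, on any completion. So w is idle.

Both cases contradict liveness, which proves the claim.

For an ancestor u of v, let R_u consist of u and its child subtrees not containing v. These sets are disjoint and exclude v. If u counts for v, then R_u contains a live position w. Since u has been held, h(w) ∈ R_u. The run therefore holds v and at least k other cells. ∎

The lemma does not need regularity. In particular, neither routing by leaves nor bottom-up splaying has a single-pass implementation.

### 4.2 A Greedy Traversal

Suppose that there is no k-stuck view. Start from the view consisting of one hole. *While an active hole exists, open an active hole of backlog less than k.* The assumption guarantees that one is available.

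**Lemma 4.** Every view reached in this way has at most N = 1 + d + … + dᵏ live positions.

*Proof.* By Lemma 1(3), opening an active hole v does not increase the backlog of any existing position. Indeed, any new live position lies directly below v, which was itself live. Each child of v gets backlog at most k. So all backlogs remain at most k.

Encode a live position by the sequence of fields taken at the ancestors that count for it. Two distinct live positions have the same code above their lowest common ancestor u. If u is one of them, it counts for the other, whose code is therefore longer. Otherwise u counts for both, and they take different fields there. The encoding is thus injective, and codes have length at most k. ∎

### 4.3 Construction of the Program

The program must also retain addresses that it may have to write later. A *source* is a cell that is live or lies below an active hole. A position is a *target* if, in some completion, a source ends pointing to it.

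**Bounding the targets.** For each field pᵢ, take a deterministic bottom-up automaton that reads an input with marked cells u and w, and checks that field pᵢ of u ends pointing to w. Let m bound their numbers of states.

Fix fillings for the idle holes. By (c), this loses no targets. Associate the following data with a completion, a source u and a field pᵢ:

- the index i;
- the position u if it is opened, and otherwise the hole containing it;
- for each active hole, the two states reached on its filling with and without the mark w on its root, with u marked if it lies there.

For every position w of the view, these data determine whether the automaton accepts. Each value of the data therefore yields at most one target. Hence there are at most d·N·m^(2N) targets.

**Control.** The program keeps a variable on every live position and every target. The following properties are effectively MSO-definable on views:

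- being active, being settled, or being a target;
- having backlog less than k;
- being settled with a specified record, whose pointers are given positions.

Indeed, the definitions of liveness and targets ask about one or two completions with a bounded number of marked cells. An automaton on the view can guess, at each hole, a realizable tuple of states for the corresponding marked fillings. Backlog less than k is first-order definable from liveness.

Let r bound the quantifier ranks of these formulas. The control state is the rank-r MSO theory of the current view, with a constant for each variable in use. There are finitely many such theories. Opening a named hole is a disjoint union with a fixed structure followed by a quantifier-free redefinition. By the composition theorem for MSO [9], the new theory is computable from the old theory and the tag read. The same holds for forgetting a constant.

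**Rounds.** Each round does three things.

1. It opens an active hole v of backlog less than k.
2. It writes the final record of, or frees, each position that has just become settled.
3. It releases the variables on positions that are now neither live nor targets.

Each pointer written in step 2 is nil, a child of v, or a target of the previous view, so it is available. By Lemma 1(3), sources of the new view were sources before. Thus every position to be kept was already kept or is a child of v.

Each round opens a new cell, so the program halts. By Lemma 1(1), all opened cells have then received their final records. All other cells lie at or below idle holes and need no change. No cell is dereferenced after step 2 has processed it, so no memory error occurs.

**Streaming-coherence.** We must also account for infeasible executions. Use separate variables for holes and for opened cells, and write or free only through the latter. After the root is copied into a hole variable, location variables are assigned only in blocks

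  o := x; a := o·tag; y₁ := o·p₁; …; y_d := o·p_d.

Here o is a variable for opened cells, and y₁, …, y_d are distinct hole variables with y₁ = x. These blocks are the only heap reads. The program has no data functions and never compares locations, since tags identify the nil fields.

Along every syntactic execution, the hole variables carry distinct terms that have never been dereferenced, and no two location terms are identified. Every read therefore produces a new term, so the execution is memoizing. Data terms have no proper superterms, so all assumes are early. This completes the proof of Theorem 2. ∎

For a query, the only targets are children of the root. So if k is the least number for which there is no k-stuck view, the optimal number of location variables lies between k and O(d^(k+1)).

## 5 Deciding Single-Pass Implementability

**Theorem 5.** Given a regular operation and a deterministic top-down precondition, it is decidable whether a streaming-coherent implementation exists, and if so one can be constructed. For queries given by a deterministic bottom-up automaton together with such a precondition, the decision problem is EXPTIME-complete, already for d = 2.

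### 5.1 The Decision Procedure

Liveness is MSO-definable, so we can build a nondeterministic bottom-up automaton B accepting the views with exactly their live positions marked. Let its states also record whether the subtree contains a mark, and whether it contains a marked hole.

For a marked tree s, let μ(s) be the least backlog of a marked hole, computed within s from the marks. It is ∞ if there is no marked hole. Then

  μ(a(s₁, …, s_r)) = minᵢ (μ(sᵢ) + cᵢ),

where cᵢ = 1 if the root is marked or another child subtree contains a mark, and cᵢ = 0 otherwise. The transition of B determines each cᵢ.

Let W_j be the set of states reachable on trees with μ ≥ j. Then W₀ is the set of all reachable states. By the recurrence, W_(j+1) is the least set Z that contains:

- the states reachable on an unmarked hole;
- the result of each transition whose i-th argument, for every i, lies in W_j if cᵢ = 1 and in Z if cᵢ = 0.

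The sets W_j decrease, and each determines the next. They are therefore constant from j = |B| on, where |B| is the number of states. A k-stuck view exists exactly when W_k contains an accepting state that records a marked hole. By Theorem 2, it suffices to test k = |B|. This takes time polynomial in the size of B.

For a query given by an automaton A, we can build B in exponential time. Label each position u with its sort and two sets:

- S_u, the states that A can reach at u in a completion;
- P_u, the pairs of states that give different answers when placed at u, for some common filling of the holes outside the subtree at u.

The sets S_u are determined bottom-up. The sets P_u are determined top-down, using the sets S of siblings. So B can guess both and check them locally. A non-root hole v is active exactly when P_v meets S_v × S_v. An opened root is live exactly when some hole is active, and other opened positions are settled. This proves the upper bound.

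### 5.2 Hardness

Let D₁, …, D_n, with n ≥ 2, be deterministic word automata with partial transitions over an alphabet Δ × {0,1}. For K ≤ ∞, consider a labelling T by Δ of the binary words of length less than K. Call it *safe* if, for every finite word c₁…cᵢ with i ≤ K, each D_j has a run on

  (T(ε), c₁) (T(c₁), c₂) … (T(c₁…cᵢ₋₁), cᵢ).

Deciding whether an infinite safe labelling exists is EXPTIME-hard, by reduction from alternating polynomial space [3]. A label gives the machine state, head position, scanned symbol and the moves sent to the two children. A universal state sends both of its moves, and an existential state sends one move twice. Automaton D_j tracks the state, the head and tape cell j, and blocks on inconsistent or rejecting labels. Accepting states loop.

We construct a query that is single-pass exactly when no infinite safe labelling exists.

**The query.** Inner nodes, called *gates*, carry a letter of Δ and have children x₀, x₁, y₁, …, y_n. A *ticket* is a pair (q, c), where q is a state of one of the disjoint automata D_j and c ∈ {0, 1, restart}. Each leaf has two slots, *front* and *back*, each containing a ticket.

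The ticket of a leaf is in its front slot. The ticket of a gate u is in the back slot of the leaf of the form u x₀ x₁ … x₁. The path from a node to the leaf containing its ticket is its *ticket path*. Distinct nodes use distinct slots.

The query runs a walk that starts *fresh* at the root and accepts on reaching a leaf. At a gate with letter a, all children must have the same ticket (q, c). Moreover, q must be the current state, or an initial state if the walk is fresh. Otherwise the walk rejects. If c ∈ {0,1}, it moves to x_c in the successor state of q on (a, c), and rejects if there is none. If c = restart and q belongs to D_j, it moves fresh to y_j.

A bottom-up automaton need only remember three things about a subtree: its ticket, the back ticket at the end of its x₁-path, and a verdict. The verdict is "leaf", "reject", or the unique state from which the walk accepts.

To obtain d = 2, encode each gate as a chain of n + 1 numbered binary cells, enforced by the precondition. Along the chain, the automaton accumulates the common ticket or a mismatch, the selected child's verdict, and two back tickets. It has polynomial size. Encoding a k-stuck view gives a k-stuck view. A program from Section 4.3 can read an encoded gate by walking its chain once. We may therefore reason about unencoded trees.

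**Suppose an infinite safe labelling T exists.** For k ≥ 1, take the view with gates at all depths below k and holes at depth k. Label the gates by T, starting T anew after each y-step.

Fix a hole z, and cut its access path after each y-step. Run D_j on each piece ending in y_j, and run D₁ on any remaining piece. Safety gives a ticket for every gate on the path. Since distinct nodes use distinct slots, we can fill the holes with leaves so that all children of each such gate have its required ticket. The walk then accepts at z, and changing the front ticket of z makes it reject. All holes are thus active, and the view is k-stuck.

**Suppose none exists.** By König's lemma, no safe labelling exists for some finite K. Assume for contradiction that Y is (K+4)-stuck.

Call a gate *branching* if two of its child subtrees contain active holes. Let br(u) count the branching proper ancestors of u. Only the root can be unsettled, so every active hole has br ≥ K + 3. Call a position *reachable* if the walk visits it in some accepting completion. The root is reachable, since there is an active hole. We establish four facts.

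(i) *If the ticket path of a child of a reachable gate ends in a hole of Y, that hole is active.* Take an accepting completion through the gate and change the slot in question. The walk now rejects at that gate.

(ii) *The subtree of an unreachable position u contains at most two active holes.* An accepting walk can inspect this subtree only along the ticket path of u and the x₁-path from u. No other hole in it can affect acceptance.

Call a reachable gate *full* if all its children are reachable, and *forced* otherwise.

(iii) *A forced gate v with br(v) ≤ K has exactly one reachable child, whose subtree contains all active holes below v. If this child is an x-child and a gate, it is forced too.*

By (ii), an active hole in an unreachable child subtree would have br ≤ K + 2. So there is none. By (i), an unreachable child then has the same ticket in all completions. This fixes the state and the move at v. A reachable x-child is entered in only one state, so at most one of its y-children is reachable. As n ≥ 2, it is forced.

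(iv) *Every child u of a full gate v with br(v) < K is a full gate.*

The ticket of u takes several values, so its ticket path ends in a hole z, which is active by (i). Since br(u) ≤ K, we have u ≠ z, so u is a gate. The ticket path uses only x-steps. If u were forced, repeated use of (iii) would make every gate on this path forced and non-branching. Then br(z) = br(u) ≤ K, a contradiction.

Now descend from the root through forced gates. By (iii), br stays 0 and all active holes stay in the current subtree. We therefore reach a full gate v₀. It is the root or a y-child, so the walk enters it fresh.

By (iv), every position reached from v₀ by at most K x-steps is a full gate. At each such gate of depth K below v₀, every y_j is reachable. Hence every D_j runs from v₀ to that gate without blocking. The letters below v₀ form a safe labelling for K, a contradiction.

So there is no (K+4)-stuck view, and the query is single-pass. Since EXPTIME is closed under complement, Theorem 5 follows. ∎

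## 6 Read-Only Programs with Many Passes

A program is *read-only* if it neither allocates nor frees, and writes only its final answer. It may revisit cells freely. In this section there is no precondition.

Regard the minimal deterministic bottom-up automaton of a query as an algebra A, with one operation for each input tag. A *polynomial* is a function given by a tree with variables, which may repeat. A *1-snag* [7] is a pair a ≠ b such that, for some polynomial f,

  f(a, b) = f(b, a) = a and f(b, b) = b.

**Theorem 6.** A regular query without precondition has a read-only implementation if and only if A has no 1-snag. This is decidable in polynomial time from a deterministic bottom-up automaton. Without a 1-snag, some read-only implementation runs in time polynomial in the height of the input. With one, every implementation, read-only or not, visits 2^Ω(h) cells on some input of height at most h.

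For queries, the program of Section 4.3 need only write the answer. By Example 2, the single-pass queries thus form a proper subclass of the read-only ones.

### 6.1 Algebras without Snags

We use a theorem of Hobby and McKenzie [7, Theorem 7.2]: a finite algebra without 1-snags is *strongly solvable*. This means that it has congruences α₀ ⊇ … ⊇ α_m, with α₀ total and α_m equality, satisfying the following condition. For every polynomial f and all tuples (c, **u**), (c′, **v**), (c, **e**) that are coordinatewise α_j-equivalent,

  f(c, **u**) ≡ f(c′, **v**) implies f(c, **e**) ≡ f(c′, **e**), both modulo α_(j+1). (∗)

Restrict a polynomial to a product of α_j-classes, and take its values modulo α_(j+1). *The resulting function depends on at most log₂|A| arguments.* To see this, choose for each relevant argument two values that give different results for some setting of the other arguments. By (∗), applied to each argument in turn, all combinations of these choices give distinct results.

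We define procedures E_j that return the α_j-class of the value of a subtree. Procedure E₀ is trivial. Procedure E_(j+1) keeps a list of nodes, their α_j-classes, and a table mapping their values to the desired result. The table is always induced by a polynomial. Initially the list contains only the given node, and the polynomial is the identity.

In each round, the procedure replaces the listed nodes by their children, classifies these using E_j, and composes the table with the tags read. It then fixes the irrelevant arguments to constants and drops their nodes. At most log₂|A| nodes remain. On a tree of height h, the list is empty after h + 1 rounds, and the table gives the result.

There are finitely many tables, and calls nest to depth at most m. So E_m is a read-only while-program running in time O((h+1)^m).

### 6.2 Algebras with a Snag

Let (a, b) be a 1-snag witnessed by f(x, y). Both variables occur in f. Take a tree s₀ of value b, and set s_(i+1) = f(sᵢ, sᵢ).

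For w ∈ {x,y}ⁱ, let B_w be the set of copies of s₀ in sᵢ reached through successive occurrences of the letters of w. These 2ⁱ sets are nonempty and disjoint. By induction, replacing all members of one B_w by a tree of value a changes the value of sᵢ from b to a.

By minimality, some context C separates a from b. On C[sᵢ], every implementation must therefore visit a member of each B_w. This input has height O(i), which gives the exponential lower bound. It also has only O(i) subtrees up to isomorphism. The next lemma thus excludes read-only implementations. Its proof adapts the periodicity argument of Cook and Rackoff [4].

**Lemma 7.** A read-only implementation runs in time polynomial in the number ν of non-isomorphic subtrees of its input.

*Proof.* Let there be r location variables. The *shape* of a configuration consists of its control, its data values, and the isomorphism type of the subtree, or nil, at each variable. There are M = O((ν+1)^r) shapes.

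Fix a start time s. Express later values of variables as z·w, where the *base* z is a variable evaluated at time s and w is a word of fields. A comparison is decided by the shape if either side is nil, and by the words if the bases agree. Any other successful comparison is a *collision*. At a collision, one word is a suffix of the other, so we can express one base through the other and eliminate it. The shape at s and the relative times of the collisions determine all later instructions and shapes.

Let β(s, e) be the number of bases in use at time e. It never increases with e, and it drops at each collision. Also β(s′, e) ≥ β(s, e) for s ≤ s′ ≤ e. Indeed, by induction on e, variables that share a base relative to s′ also share one relative to s.

Let T_j be the largest number of time points in an interval [s, e] with β(s, e) ≥ j. Then T_(r+1) = 0, and T₁ bounds the running time.

Take such an interval and any s′ in it. Since β(s′, e) ≥ j, all collisions relative to s′ up to time e occur within T_(j+1) steps of s′. There are fewer than r of them. So there are at most R = M(T_(j+1) + 1)^r possibilities for the shape at s′ and the collision times. If e − s ≥ R, two of the first R + 1 start times agree. From the earlier one until e, instructions and shapes are then periodic, with period at most R.

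One period acts as a simultaneous assignment x := g(x)·w_x, and preserves the height of the subtree at each variable. Here nil has height −1. Summing heights around a cycle of g shows that w_x is empty for every x on that cycle. The configurations after r periods and after r + r! periods would therefore coincide, which is impossible in a halting run.

Hence T_j ≤ (r + r! + 1)R. Applying this bound r times proves the lemma. ∎

Finally, distinct a and b form a 1-snag exactly when (a,a,b) belongs to the subalgebra of A³ generated by (a,b,b) and (b,a,b). Both this test and minimization take polynomial time. This completes the proof of Theorem 6. ∎

## 7 Related Work

The program class comes from Mathur et al. [12], who decide membership and memory safety for a given program. The closest synthesis result is that of Krogmeier et al. [8], who synthesize coherent programs from a finite grammar. Their specifications allow uninterpreted data, which ours do not. However, the grammar fixes the variables, so a negative answer leaves open whether more variables would help. Theorem 5 quantifies over all programs. Alur and Černý [1] capture single-pass list programs by streaming transducers and decide their verification problems.

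Streamability has been studied for trees presented in a fixed order. Gauwin, Niehren and Tison [6] decide whether a query has boundedly many simultaneously alive answer candidates, and our live positions are analogous to their candidates. Filiot et al. [5] decide memory bounds for nested word transductions. In our setting the program chooses the reading order, which is the difficulty addressed by Lemmas 3 and 4.

Maneth and Seidl [10, 11] decide top-down determinism for regular tree languages and for classes of tree translations. A top-down device may explore unboundedly many branches, but they cannot exchange information. A single-pass program follows boundedly many branches at a time under a common control.

Snags and strong solvability are due to Hobby and McKenzie [7]. Bojańczyk and Michalewski [2] proposed applying that theory to definability problems for tree languages, and Theorem 6 is such an application. Read-only programs are essentially the jumping automata of Cook and Rackoff [4]. The use of the disjoint sets B_w is the usual block-sensitivity argument from decision-tree complexity.

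## 8 Conclusions and Future Work

For regular in-place operations with deterministic top-down preconditions, one can decide whether any streaming-coherent implementation exists. The procedure either produces a program or establishes stuck views that defeat every number of variables.

Several questions remain open. Our proofs fill holes independently, so they do not cover arbitrary regular preconditions. They also do not cover specifications that allow several correct results, or comparisons between keys as in merging sorted lists. Finally, even for queries, there is an exponential gap between our lower and upper bounds on the number of variables.
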